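# Nearest-Neighbor Methods for Linear Programming in the Maximum Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how many parallel steps are needed to satisfy *every* constraint of a linear program to within $\delta$ and *every* complementary slackness condition to within $\varepsilon$, when processors communicate along the nonzeros of the constraint matrix.

For feasible programs with bounded variables, we give a new alternating step method. With the variables scaled to $[0,1]$ and the rows to 1-norm at most one, it takes $O(\delta^{-1}\log(2m)\log^2(2+G/\varepsilon\delta))$ iterations, where $m$ is the number of rows and $G$ bounds the range of the objective. No condition number appears. The original alternating step method can need polynomially many iterations on such programs.

Without bounds on the variables, no nearest-neighbor method has a polylogarithmic guarantee. Consider programs with $N$ rows and columns in all, each of 1-norm at most one, that have an optimal primal-dual pair of maximum norm at most one. Let $\delta=\varepsilon$ be small and $\varepsilon N$ large. With unrestricted messages and local computation, the optimal number of rounds is, up to a factor $O(\log N)$, $N^{1/4}\varepsilon^{-3/4}$ for randomized methods and $N^{1/3}\varepsilon^{-2/3}$ for methods that treat indistinguishable variables alike. The second lower bound persists when step sizes and restarts are chosen from global information. All the upper bounds hold for monotropic programs.

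**Key Words:** Linear programming, monotropic programming, distributed algorithms, ε-complementary slackness, lower bounds

## 1. Introduction

This paper concerns the iteration counts attainable by massively parallel methods for linear programming. The *alternating step method* of Eckstein and Bertsekas (1990) can be run with one processor for each row and column, exchanging messages only along the nonzeros of the matrix. Its authors stopped it when each constraint and each complementary slackness condition held to a fixed tolerance. The promise of such a scheme is that a larger problem requires more processors, but hardly more time. We ask whether any method of this kind can keep that promise.

The existing theory does not decide the matter. Without relaxation, the alternating step method is a diagonally scaled primal-dual hybrid gradient method (Pock and Chambolle 2011), of the family behind current first-order solvers (Applegate *et al.* 2021). Its linear rate depends on a stability constant of the program. Later refinements use circuit imbalances (Cole *et al.* 2024) or the conditioning of the final active set (Liu, Lu, and Ge 2026). All of these can deteriorate with problem size.

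The best general bound we know that avoids such constants comes from the Halpern iteration (Lieder 2021; see also Chen *et al.* 2026). It is Euclidean, and gives $O(\sqrt N/\varepsilon)$ iterations when the solution has $N$ entries of unit size. First-order solvers customarily stop on relative Euclidean residuals, a much looser test than simplex codes use (Rothberg 2026). Bounds logarithmic in the size are known for maximum-norm regression (Sherman 2017) and for the objective value of packing and covering programs (Kuhn, Moscibroda, and Wattenhofer 2016). They do not control complementary slackness at each variable.

Section 2 presents an iteration with one primal and one multiplicative dual update per step. It rests on Sherman's (2017) idea of weighting the primal proximal term by the multipliers, developed further by Boob, Sawlani, and Wang (2019) and Jambulapati and Tian (2023). The prediction term in the dual update follows Rakhlin and Sridharan (2013). This section is thus a variant of known methods, arranged to need no global normalization and to admit any separable convex objective.

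Section 3 embeds the iteration in a scaling scheme for monotropic programs with bounded variables. Each phase halves the total violation of complementary slackness, at the price of a small change in each right-hand side. This plays the role for general matrices that ε-scaling plays for networks (Bertsekas and Eckstein 1988, Goldberg and Tarjan 1990). At fixed tolerances, the iteration count for normalized problems is polylogarithmic in the size and the costs. Section 4 specializes to linear programming and shows that the original method has no such bound.

Section 5 removes the bounds on the variables, assuming instead that some optimal primal-dual pair is bounded. One might expect this to make little difference. In fact, every method in the distributed model of Linial (1992) then needs polynomially many rounds. A stronger bound holds for methods that treat indistinguishable variables alike, even when they compute global inner products.

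Section 6 matches both lower bounds up to a logarithm, and in particular improves the dependence $\sqrt N$. Averaging local solutions is due to Kuhn *et al.* (2016), and our random weights are a smoothed form of the clustering of Miller, Peng, and Xu (2013). The final repair step is in the spirit of Brøndsted and Rockafellar (1965). Its analysis adapts the exponential decay of sensitivity (*e.g.* Shin, Anitescu, and Zavala 2022) to a regularizer that is almost flat at a few nodes.

## 2. The Exponential Alternating Step Method

Let $f(\mathbf x)=\sum_{j=1}^n f_j(x_j)$, where each $f_j$ is closed proper convex with domain in $[0,1]$. Let $\mathbf B$ be a $2m\times n$ matrix whose rows have 1-norm at most one, and let $\mathbf v(\mathbf x)=\mathbf B\mathbf x-\mathbf d$. Assume that $v_i(\mathbf x)\le1$ for all $i$ and all $\mathbf x\in[0,1]^n$. For the problem of minimizing $f$ subject to $\mathbf v(\mathbf x)\le\mathbf 0$, define

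$$\mathcal L(\mathbf x,\mathbf p)=f(\mathbf x)+\langle\mathbf p,\mathbf v(\mathbf x)\rangle,\qquad \varphi_i(\mathbf x)=\tfrac12\sum_j|B_{ij}|x_j^2 .$$

Fix $\mu>0$ and $\eta=1/25$. Starting from $\mathbf x^0=\mathbf w^{-1}=\mathbf 0$, compute for $k=0,\dots,K-1$

$$\boxed{\begin{aligned}
p_i^k&=\mu\exp\Big(\eta\Big[\sum_{l=1}^k v_i(\mathbf x^l)+v_i(\mathbf x^k)-\varphi_i(\mathbf x^k)\Big]\Big)\\
w_j^k&=\sum_i|B_{ij}|\,p_i^k\\
x_j^{k+1}&\in\arg\min_t\Big\{f_j(t)+\Big(\sum_iB_{ij}p_i^k-w_j^{k-1}x_j^k\Big)t+\tfrac12w_j^kt^2\Big\}.
\end{aligned}}\tag{EAS}$$

The output is the pair of averages $\hat{\mathbf x}=\frac1K\sum_{k=1}^K\mathbf x^k$ and $\hat{\mathbf p}=\frac1K\sum_{k=0}^{K-1}\mathbf p^k$.

**Lemma 1.** The output of (EAS) satisfies

$$f(\hat{\mathbf x})+\frac{24\mu}{K}\sum_i\exp\big(\eta Kv_i(\hat{\mathbf x})\big)\ \le\ \min_{\mathbf x}\mathcal L(\mathbf x,\hat{\mathbf p})+\frac{51m\mu}{K}.$$

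**Proof.** Fix $\mathbf x\in\operatorname{dom}f$, and for this proof only set $\mathbf x^{K+1}=\mathbf x$. Sums over $k$ run from $0$ to $K-1$. Write $\mathbf W_k=\operatorname{diag}(\mathbf w^k)$ and

$$\boldsymbol\varphi^k=\boldsymbol\varphi(\mathbf x^{k+1}-\mathbf x^k),\qquad \mathbf s^k=\sum_{l=1}^k\mathbf v(\mathbf x^l)-\boldsymbol\varphi(\mathbf x^{k+1}),\qquad Q=\sum_k\langle\mathbf p^k,\boldsymbol\varphi^{k+1}\rangle .$$

The optimality condition for $\mathbf x^{k+1}$ gives

$$\mathcal L(\mathbf x^{k+1},\mathbf p^k)-\mathcal L(\mathbf x,\mathbf p^k)\le\langle\mathbf W_k\mathbf x^{k+1}-\mathbf W_{k-1}\mathbf x^k,\ \mathbf x-\mathbf x^{k+1}\rangle .$$

By summation by parts, the right sides add up to

$$\sum_k\langle\mathbf W_k\mathbf x^{k+1},\mathbf x^{k+2}-\mathbf x^{k+1}\rangle=\sum_k\langle\mathbf p^k,\boldsymbol\varphi(\mathbf x^{k+2})-\boldsymbol\varphi(\mathbf x^{k+1})\rangle-Q .$$

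Using the convexity of $f$, we obtain

$$Kf(\hat{\mathbf x})+\sum_k\langle\mathbf p^k,\mathbf s^{k+1}-\mathbf s^k\rangle+Q\le K\mathcal L(\mathbf x,\hat{\mathbf p}).\tag{1}$$

Now let $\Phi(\mathbf s)=(\mu/\eta)\sum_ie^{\eta s_i}$. Then $\mathbf p^k=\nabla\Phi(\mathbf s^{k+1}-\mathbf e^k)$, where

$$\mathbf e^k=\mathbf B(\mathbf x^{k+1}-\mathbf x^k)-\boldsymbol\varphi(\mathbf x^{k+2})+\boldsymbol\varphi(\mathbf x^k).$$

Put $\sigma_i^k=\sum_j|B_{ij}||x_j^{k+1}-x_j^k|\le1$. The Cauchy-Schwarz inequality gives $(\sigma_i^k)^2\le2\varphi_i^k$. All the points lie in the unit cube, so $|e_i^k|\le2\sigma_i^k+\sigma_i^{k+1}$. Hence $|e_i^k|\le3$ and $(e_i^k)^2\le10(\varphi_i^k+\varphi_i^{k+1})$.

Expand $\Phi$ about $\mathbf s^{k+1}-\mathbf e^k$. Bounding $\Phi(\mathbf s^k)$ below by convexity, and $\Phi(\mathbf s^{k+1})$ above by $e^u\le1+u+u^2$ for $|u|\le1$, yields

$$\Phi(\mathbf s^{k+1})-\Phi(\mathbf s^k)\le\langle\mathbf p^k,\mathbf s^{k+1}-\mathbf s^k\rangle+\tfrac25\langle\mathbf p^k,\boldsymbol\varphi^k+\boldsymbol\varphi^{k+1}\rangle .\tag{2}$$

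The bracket in (EAS) starts at no more than $1$ and rises by at most $5/2$ per step. Thus $p_i^0\le\frac32\mu$ and $p_i^k\le\frac32p_i^{k-1}$. The last terms of (2) therefore sum to at most $\frac25(\frac32m\mu+\frac32Q+Q)\le Q+m\mu$. Also $\Phi(\mathbf s^0)\le50m\mu$. Summing (2) and using (1),

$$Kf(\hat{\mathbf x})+\Phi(\mathbf s^K)\le K\mathcal L(\mathbf x,\hat{\mathbf p})+51m\mu .$$

The claim follows, because $s_i^K\ge Kv_i(\hat{\mathbf x})-\frac12$ and $25e^{-1/50}\ge24$. ■

## 3. Monotropic Programming

Consider the monotropic program

$$\text{minimize }\ h(\mathbf x)=\sum_{j=1}^nh_j(x_j)\quad\text{subject to }\ \mathbf A\mathbf x=\mathbf b,\tag{MP}$$

where the $h_j$ are closed proper convex and $\mathbf A$ is $m\times n$, with columns $\mathbf a_j$. Call $(\mathbf x,\boldsymbol\pi)$ *$(\delta,\varepsilon)$-optimal* if

$$\|\mathbf A\mathbf x-\mathbf b\|_\infty\le\delta\qquad\text{and}\qquad\operatorname{dist}\big(\mathbf a_j^{\mathsf T}\boldsymbol\pi,\partial h_j(x_j)\big)\le\varepsilon\quad\text{for all }j .$$

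When $\delta=\varepsilon$, we say *$\varepsilon$-optimal*. A $0$-optimal pair is a *Kuhn-Tucker pair*.

Call (MP) *normalized* if every $h_j$ has domain in $[0,1]$ and every row of $\mathbf A$ has 1-norm at most one. We measure progress by the total violation of complementary slackness,

$$\Gamma(\mathbf x,\boldsymbol\pi)=h(\mathbf x)-\boldsymbol\pi^{\mathsf T}\mathbf A\mathbf x-\min_{\mathbf x'}\{h(\mathbf x')-\boldsymbol\pi^{\mathsf T}\mathbf A\mathbf x'\}\ \ge0 .$$

A *phase* takes vectors $\bar{\mathbf b},\bar{\boldsymbol\pi}$ and scalars $G,\tau>0$. It runs (EAS) with

$$f=\Gamma(\cdot,\bar{\boldsymbol\pi}),\qquad \mathbf v(\mathbf x)=\begin{bmatrix}\mathbf A\mathbf x-\bar{\mathbf b}-\tau\mathbf 1\\ \bar{\mathbf b}-\mathbf A\mathbf x-\tau\mathbf 1\end{bmatrix},\qquad K=\Big\lceil\frac{100\ln(15m)}{\tau}\Big\rceil,\qquad\mu=\frac{KG}{306m}.$$

The additive constant in $f$ does not affect the iteration. Splitting $\hat{\mathbf p}$ into its halves $\hat{\mathbf p}^+$ and $\hat{\mathbf p}^-$, the phase returns $\hat{\mathbf x}$ and $\hat{\boldsymbol\pi}=\bar{\boldsymbol\pi}-\hat{\mathbf p}^++\hat{\mathbf p}^-$.

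**Lemma 2.** Let (MP) be normalized, and suppose some $\bar{\mathbf x}$ satisfies $\mathbf A\bar{\mathbf x}=\bar{\mathbf b}$ and $\Gamma(\bar{\mathbf x},\bar{\boldsymbol\pi})\le G$. Then

$$\|\mathbf A\hat{\mathbf x}-\bar{\mathbf b}\|_\infty\le5\tau/4\qquad\text{and}\qquad\Gamma(\hat{\mathbf x},\hat{\boldsymbol\pi})\le G/2 .$$

**Proof.** Since $\bar{\mathbf x}\in[0,1]^n$, the assumptions of Section 2 hold. We have $51m\mu/K=G/6$ and $\mathcal L(\bar{\mathbf x},\hat{\mathbf p})\le G-\tau\|\hat{\mathbf p}\|_1$. By Lemma 1,

$$f(\hat{\mathbf x})+\tau\|\hat{\mathbf p}\|_1+\frac{24G}{306m}\sum_i\exp\big(\eta Kv_i(\hat{\mathbf x})\big)\le\frac{7G}6 .$$

Each term on the left is nonnegative. Thus $\tau\|\hat{\mathbf p}\|_1\le7G/6$ and $\exp(\eta Kv_i(\hat{\mathbf x}))\le15m$. The latter gives $v_i(\hat{\mathbf x})\le\tau/4$ for all $i$, which is the first claim.

The functions $\mathcal L(\cdot,\hat{\mathbf p})$ and $\Gamma(\cdot,\hat{\boldsymbol\pi})$ differ by a constant. So, using Lemma 1 again,

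$$\Gamma(\hat{\mathbf x},\hat{\boldsymbol\pi})=f(\hat{\mathbf x})-\min_{\mathbf x}\mathcal L(\mathbf x,\hat{\mathbf p})+\langle\hat{\mathbf p},\mathbf v(\hat{\mathbf x})\rangle\le\frac G6+\frac{7G}{24}\le\frac G2 .\qquad■$$

The *scaled alternating step method* takes $\delta\in(0,1]$ and $\varepsilon,G>0$, and proceeds as follows.

1. Set $T=\max\{1,\lceil\log_2(2G/\varepsilon\delta)\rceil\}$, $\tau=2\delta/(5T)$, $\bar{\mathbf b}=\mathbf b$, and $\bar{\boldsymbol\pi}=\mathbf 0$.
2. Repeat $T$ times: run a phase, and replace $(\bar{\mathbf b},\bar{\boldsymbol\pi},G)$ by $(\mathbf A\hat{\mathbf x},\hat{\boldsymbol\pi},G/2)$.
3. Return $\boldsymbol\pi=\hat{\boldsymbol\pi}$ and $x_j=\arg\min_t\{h_j(t)-(\mathbf a_j^{\mathsf T}\boldsymbol\pi)t+(\varepsilon/\delta)(t-\hat x_j)^2\}$.

Once the processors know $m$, $G$, and the tolerances, all communication is along nonzeros of $\mathbf A$.

**Theorem 1.** Let (MP) be normalized, and suppose it has a feasible point with objective value at most $G+\sum_j\min h_j$. Then the scaled alternating step method returns a $(\delta,\varepsilon)$-optimal pair with $\Gamma(\mathbf x,\boldsymbol\pi)\le\varepsilon\delta/2$. The number of iterations of (EAS) is

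$$T\Big\lceil\frac{250\,T\ln(15m)}{\delta}\Big\rceil=O\Big(\frac{\log(2m)}{\delta}\,\log^2\Big(2+\frac G{\varepsilon\delta}\Big)\Big).$$

**Proof.** Lemma 2 applies to the first phase with $\bar{\mathbf x}$ the assumed feasible point, which the method need not know. It applies to each later phase with $\bar{\mathbf x}$ the preceding output. After $T$ phases, $\|\mathbf A\hat{\mathbf x}-\mathbf b\|_\infty\le\delta/2$ and $\Gamma(\hat{\mathbf x},\boldsymbol\pi)\le\varepsilon\delta/2$.

Step 3 ensures that

$$\mathbf a_j^{\mathsf T}\boldsymbol\pi+(2\varepsilon/\delta)(\hat x_j-x_j)\in\partial h_j(x_j).\tag{3}$$

By the subgradient inequality,

$$\Gamma(\mathbf x,\boldsymbol\pi)+(2\varepsilon/\delta)\|\hat{\mathbf x}-\mathbf x\|_2^2\le\Gamma(\hat{\mathbf x},\boldsymbol\pi)\le\varepsilon\delta/2 .$$

Hence $\|\hat{\mathbf x}-\mathbf x\|_2\le\delta/2$. It follows that $\|\mathbf A\mathbf x-\mathbf b\|_\infty\le\delta$, and that the perturbation in (3) is at most $\varepsilon$. ■

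The factor $1/\delta$ cannot be avoided by nearest-neighbor communication. Take the rows $(x_{k-1}-x_k)/2=0$, with $x_0$ fixed at either $0$ or $1$. For $k<1/(4\delta)$, any acceptable value of $x_k$ reveals $x_0$.

One can also control the objective value. For $\delta\le\frac12$, add zero-cost slacks $\mathbf s\in[-\delta,\delta]^m$ and use the rows $\frac12(\mathbf A\mathbf x+\mathbf s)=\frac12\mathbf b$. Rescaling the slacks to $[0,1]$ gives a normalized program, to which we apply Theorem 1 with $\delta/2$. After its multipliers are halved, the result is $(2\delta,\varepsilon)$-optimal for (MP). For any feasible $\mathbf x^*$, the point $(\mathbf x^*,\mathbf A\mathbf x+\mathbf s-\mathbf b)$ obeys the bounds and has the same row values as $(\mathbf x,\mathbf s)$. The bound on $\Gamma$ then gives $h(\mathbf x)\le h(\mathbf x^*)+\varepsilon\delta/4$.

## 4. Linear Programming

Now let $h_j(t)=c_jt$ on $[l_j,u_j]$, and $+\infty$ elsewhere. Write $\bar c_j(\boldsymbol\pi)=c_j-\mathbf a_j^{\mathsf T}\boldsymbol\pi$ and $\mathbf r(\mathbf x)=\mathbf b-\mathbf A\mathbf x$, and let $P_j$ be projection onto $[l_j,u_j]$. A pair is $(\delta,\varepsilon)$-optimal exactly when $\mathbf l\le\mathbf x\le\mathbf u$, $\|\mathbf r(\mathbf x)\|_\infty\le\delta$, and

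$$x_j>l_j\ \Rightarrow\ \bar c_j(\boldsymbol\pi)\le\varepsilon,\qquad x_j<u_j\ \Rightarrow\ \bar c_j(\boldsymbol\pi)\ge-\varepsilon .$$

This is the stopping test of Eckstein and Bertsekas (1990). For a nonzero column of a normalized program, the primal update of (EAS) becomes

$$x_j^{k+1}=P_j\left[\frac{w_j^{k-1}x_j^k-\bar c_j(\bar{\boldsymbol\pi}-\mathbf p^{k,+}+\mathbf p^{k,-})}{w_j^k}\right].$$

Any feasible linear program with $u_j-l_j\le U$ for all $j$ can be normalized. One substitutes $\mathbf x=\mathbf l+U\mathbf x'$ and divides the rows by $U\|\mathbf A\|_\infty$, where $\|\mathbf A\|_\infty$ is the largest row 1-norm. Taking any positive $G\ge U\|\mathbf c\|_1$, Theorem 1 gives, for $\delta\le U\|\mathbf A\|_\infty$, the iteration count

$$O\Big(\frac{U\|\mathbf A\|_\infty}{\delta}\,\log(2m)\,\log^2\Big(2+\frac{\|\mathbf A\|_\infty G}{\varepsilon\delta}\Big)\Big).$$

At fixed tolerances, this is polylogarithmic in the size and the costs for assignment problems of bounded degree. The same holds for every feasible program with $U\|\mathbf A\|_\infty=O(1)$, whether or not it has network structure.

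For comparison, the original alternating step method is

$$\begin{aligned}
x_j^{k+1}&=P_j\Big[\tilde x_j^k+\frac1{\|\mathbf a_j\|^2}\Big(\sum_i\frac{a_{ij}r_i(\tilde{\mathbf x}^k)}{q_i}-\frac{\bar c_j(\boldsymbol\pi^k)}\lambda\Big)\Big],\\
\tilde{\mathbf x}^{k+1}&=(1-\rho_k)\tilde{\mathbf x}^k+\rho_k\mathbf x^{k+1},\qquad \pi_i^{k+1}=\pi_i^k+\frac{\lambda\rho_k}{q_i}r_i(\mathbf x^{k+1}),
\end{aligned}\tag{ASLP}$$

where $\lambda>0$, $\rho_k\in(0,2)$, and $q_i$ is at least the number of nonzeros in row $i$.

The following structure is used here and in the next section. A *tree of depth $t$* has a variable $y_g$ for each vertex $g$ of the complete 4-ary tree with $4^t$ leaves. For each $g$ other than the root, it has the row

$$\tfrac12y_{\operatorname{parent}(g)}-y_g=0,$$

whose multiplier we denote by $\nu_g$.

**Theorem 2.** There are arbitrarily large feasible linear programs, with all data and bounds in $[-1,1]$ and at most five nonzeros per row and column, on which (ASLP) started from zero needs $\Omega((m+n)^{1/4})$ iterations to reach a $\frac14$-optimal pair. This holds for every choice of $\lambda$, $\{\rho_k\}$, and $\{q_i\}$.

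**Proof.** Take a tree of depth $t$, with the root fixed at zero, cost $-1$ at the leaves, and cost zero elsewhere. Add two variables $x_1,x_2$ of cost $-1$ and the row $x_1-x_2=0$. All variables but the root have bounds $[-1,1]$.

In a $\frac14$-optimal pair, induction from the root gives $|y_g|\le\frac12$. All non-root tree variables are thus strictly between their bounds. So $\nu_g\ge\frac34$ at the leaves, and $\nu_g\ge\frac12\sum_{\text{children }g'}\nu_{g'}-\frac14$ at the other non-root vertices. The minimum of $\nu_g-\frac14$ at least doubles with each level, and some multiplier is at least $2^{t-2}$. One iteration changes a tree multiplier by at most $\frac32\lambda$. Stopping at iteration $k$ therefore requires $\frac32k\lambda\ge2^{t-2}$.

The variables $x_1$ and $x_2$ remain equal, and the multiplier of their row remains zero. Stopping thus requires $x_1^k=1$. Up to the first time this happens, $x_1^k\le2k/\lambda$, so $\lambda\le2k$. Hence $3k^2\ge2^{t-2}$, while $m+n=O(4^t)$. ■

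## 5. Lower Bounds for Unbounded Variables

Let $\mathcal P(N)$ be the class of programs (MP) such that $m+n\le N$, all rows and columns have 1-norm at most one, and some Kuhn-Tucker pair has maximum norm at most one. The domains of the $h_j$ may be unbounded.

The *graph* of a program has a node for each row and column, and an edge for each nonzero $a_{ij}$. In a *distributed method*, each node starts with a distinct identifier, the numbers $N$ and $\varepsilon$, its own coefficients, and its $b_i$ or $h_j$. In each round it may compute, draw random numbers, and send arbitrary messages to its neighbors. It finally outputs its own $\pi_i$ or $x_j$. After $R$ rounds, this output depends only on the data, identifiers, and random numbers within distance $R$.

Practical solvers also compute global norms and inner products. To cover them, call a vector indexed by the nodes *$R$-symmetric* if it agrees at any two nodes whose radius-$R$ neighborhoods are isomorphic. The isomorphism must preserve the center, the distinction between rows and columns, and the data $a_{ij},b_i,h_j$.

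Linear combinations and coordinatewise proximal steps preserve $R$-symmetry, however their scalar parameters are chosen. Multiplication by $\mathbf A$ or $\mathbf A^{\mathsf T}$ raises $R$ by one. Thus the $k$-th iterate of (ASLP) from zero, with the $q_i$ equal to the row degrees, is $O(k)$-symmetric. This remains true under restarts, averaging, extrapolation, and adaptive changes of $\lambda$.

We first construct the hard programs without normalizing the matrix. Variables are free and have zero cost unless stated otherwise. A *wire of length $\ell$* from $\xi_0$ to $\xi_\ell$ consists of the rows $\xi_{k-1}-\xi_k=0$, $k=1,\dots,\ell$, with new intermediate variables.

Fix $\varepsilon\le1/20$ and an integer $L\ge1/\varepsilon$. Let $t$ be the least integer with $2^t\ge10\varepsilon L$, and let $V=4^t=O(\varepsilon^2L^2)$. A *station* has three parts.

- It has a tree of depth $t$, and a wire of length $L$ from a new variable, the *top*, to the root.
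- For each leaf $g$, it has variables $x_g,x_g'\ge0$ of cost $1$, a variable $s_g\ge0$, free variables $\xi_g,\xi_g'$, and the rows
$$x_g+x_g'-s_g+y_g=1,\qquad x_g-x_g'-\xi_g=0,\qquad x_g'-x_g-\xi_g'=0 .$$
The multiplier of the first row is $\pi_g$.
- For each leaf $g$, it has wires of length $L$ from $\xi_g$ and $\xi_g'$ to new variables $\zeta_g$ and $\zeta_g'$, the *terminals*.

The station is *open* if its top is free, and *closed* if its top is fixed at zero. It is *positive* if every $\zeta_g$ has cost $-1$ and every $\zeta_g'$ has cost $0$, and *negative* if these costs are exchanged. It has $O(VL)$ nodes.

A positive station, open or closed, has the following Kuhn-Tucker pair. Set $x_g=1$, put the value $1$ along the wire of $\xi_g$ and $-1$ along the wire of $\xi_g'$, and set all other variables to zero. Give multiplier $1$ to the row $x_g-x_g'-\xi_g=0$ and to the rows of the wire of $\xi_g$, and multiplier zero to all other rows. Then $x_g'$ has reduced cost $2$, and all other reduced costs vanish. For a negative station, exchange primed and unprimed variables.

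The idea is that a processor far from the top cannot tell whether the station is open or closed, and must be prepared for both. This forces most of the $\xi_g$ away from zero.

**Lemma 3.** Consider an $\varepsilon$-optimal pair for a program containing a station, whose variables $\xi_g$ may have bounds or appear in further rows.

(i) If the station is closed, then $|y_g|\le\frac1{10}+2\varepsilon$ at every leaf.

(ii) If it is open and $|y_g|\le\frac1{10}+2\varepsilon$ at every leaf, then $|\xi_g|>\frac12$ at more than half the leaves.

**Proof.** (i) The wire from the top gives $|y_{\rm root}|\le L\varepsilon$. Also $|y_g|\le\frac12|y_{\operatorname{parent}(g)}|+\varepsilon$. So $|y_g|\le2^{-t}L\varepsilon+2\varepsilon$ at the leaves.

(ii) Let $\nu_{\rm root}$ be the multiplier of the last row of the wire from the top. Every free variable has reduced cost of magnitude at most $\varepsilon$. Applying this from the top along the wire gives $|\nu_{\rm root}|\le L\varepsilon$.

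Let $\bar\nu_d$ be the mean of the $\nu_g$ at depth $d$. The columns at depth $d<t$ give $|2\bar\nu_{d+1}-\bar\nu_d|\le\varepsilon$, so $|\bar\nu_t|\le2^{-t}L\varepsilon+\varepsilon$. The leaf columns give $|\pi_g-\nu_g|\le\varepsilon$. Thus the mean of the $\pi_g$ is at most $\frac1{10}+2\varepsilon\le\frac15$.

On the other hand, the column $s_g$ gives $\pi_g\ge-\varepsilon$ at every leaf. At a leaf with $|\xi_g|\le\frac12$,

$$x_g+x_g'\ge\tfrac9{10}-3\varepsilon>\tfrac12+\varepsilon\ge|x_g-x_g'| .$$

Both $x_g$ and $x_g'$ are then positive. Their reduced costs sum to $2-2\pi_g$, so $\pi_g\ge1-\varepsilon$. If at least half the leaves were of this kind, the mean of the $\pi_g$ would be at least $\frac12-\varepsilon>\frac15$. ■

We also need expander graphs. There is a constant $\gamma>0$ such that, for every $t$, some multigraph on $4^t$ vertices with maximum degree at most $8$ satisfies

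$$\sum_{\text{edges }gg'}(\xi_g-\xi_{g'})^2\ge\gamma\sum_g(\xi_g-\bar\xi)^2\tag{4}$$

for all real vectors $\boldsymbol\xi$, where $\bar\xi$ is the mean (Gabber and Galil 1981; Hoory, Linial, and Wigderson 2006, Section 8).

**Theorem 3.** There are constants $\varepsilon_0,\kappa,N_0>0$ such that the following hold whenever $0<\varepsilon\le\varepsilon_0$ and $N\ge N_0/\varepsilon$.

(i) There are four linear programs in $\mathcal P(N)$, with the same $\mathbf A$ and $\mathbf b$, such that no distributed method using at most $\kappa N^{1/4}\varepsilon^{-3/4}$ rounds returns an $\varepsilon$-optimal pair with probability greater than $\frac34$ on each of them.

(ii) There is a linear program in $\mathcal P(N)$ that has no $R$-symmetric $\varepsilon$-optimal pair for any $R\le\kappa N^{1/3}\varepsilon^{-2/3}$.

These programs have at most twelve nonzeros per row and column.

**Proof.** The matrices below have row and column 1-norms at most $12$. Dividing $\mathbf A,\mathbf b,\mathbf c$ by $12$ preserves Kuhn-Tucker pairs and divides the tolerance by $12$. So it suffices to treat the unnormalized programs.

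We begin with (ii). Take two disjoint positive stations, one open and one closed. Suppose an $\varepsilon$-optimal pair is $L$-symmetric. The tops are at distance at least $2L$ from the leaves, so corresponding leaves of the two stations have equal $y_g$. By Lemma 3, the open station has some $|\xi_g|>\frac12$.

However, exchanging the primed and unprimed parts at leaf $g$ preserves all data except at the terminals, which are at distance greater than $2L$ from $x_g$ and $x_g'$. Hence $x_g=x_g'$ and $|\xi_g|\le\varepsilon$, a contradiction. The program has $O(\varepsilon^2L^3)$ nodes, so $L$ may be taken of order $N^{1/3}\varepsilon^{-2/3}$. The requirement $L\ge1/\varepsilon$ holds if $N_0$ is large.

For (i), let $\ell=\lfloor1/(4\varepsilon)\rfloor$ and $J=\lceil L/\ell\rceil$. Take stations numbered $-J,\dots,J$. Within each station, add the row $\xi_g-\xi_{g'}=0$ for each edge of the graph in (4). Join corresponding variables $\xi_g$ of consecutive stations by wires of length $\ell$.

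The four programs arise by making all stations open or all closed, and all positive or all negative. In the positive programs, fix $\xi_g=1$ throughout station $-J$. In the negative programs, fix $\xi_g=-1$ throughout station $J$. The Kuhn-Tucker pairs of the stations extend to these programs, with zero multipliers on the new rows.

Suppose a method with at most $L$ rounds succeeds on each program with probability greater than $\frac34$. Run it on all four with the same identifiers and random numbers. For some outcome, all four runs succeed.

The open and closed programs of a given sign differ only at the tops, so their outputs at the leaves coincide. By Lemma 3, in each station of an open program, more than half the leaves have $|\xi_g|>\frac12$. If such a station had mean $|\bar\xi|\le\frac14$, then (4) would give $4V\varepsilon^2>\gamma V/32$, which is false for small $\varepsilon$. So $|\bar\xi|>\frac14$ in every station.

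The means of consecutive stations differ by at most $\ell\varepsilon\le\frac14$, and hence have the same sign. Station $0$ therefore has $\bar\xi>0$ in the open positive program and $\bar\xi<0$ in the open negative one. But these programs differ only at the terminals and in stations $\pm J$, all at distance at least $2L$ from the variables $\xi_g$ of station $0$. The outputs there must coincide, a contradiction.

The programs have $O(JVL)=O(\varepsilon^3L^4)$ nodes, so $L$ may be taken of order $N^{1/4}\varepsilon^{-3/4}$. Again $L\ge1/\varepsilon$ if $N_0$ is large. ■

Adding the bounds $|x_j|\le2$ to these programs retains the exhibited solutions and brings them under Theorem 1. There is no conflict. The pair returned may rest against an artificial bound with a large reduced cost, and so fail the original test.

## 6. Matching Upper Bounds

We now show that the exponents in Theorem 3 are exact. Write $\mathbf z=(\mathbf x,\boldsymbol\pi)$ and $\mathbf M\mathbf z=(\mathbf A^{\mathsf T}\boldsymbol\pi,-\mathbf A\mathbf x)$. For a column node $v=j$, let $f_v=h_j$. For a row node $v=i$, let $f_v(t)=-b_it$. For programs in $\mathcal P(N)$, the matrix $\mathbf M$ is skew-symmetric with rows of 1-norm at most one. The vector $\mathbf z$ is $\varepsilon$-optimal exactly when

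$$\operatorname{dist}\big((\mathbf M\mathbf z)_v,\partial f_v(z_v)\big)\le\varepsilon\quad\text{for all }v .$$

With $f_v^*$ the convex conjugate, define the sum of nonnegative terms

$$\operatorname{gap}(\mathbf z,\mathbf w)=\sum_v\big[f_v(z_v)+f_v^*(w_v)-z_vw_v\big].$$

Let $d(u,v)$ denote distance in the graph, and $B_r(v)$ the ball of radius $r$ about $v$. The method first blends local solutions into a pair with small gap, and then repairs that pair.

**Lemma 4.** Let $\alpha,\beta\in(0,1]$. For programs in $\mathcal P(N)$, a distributed method using $O((\alpha\beta)^{-1}\log(2N/\alpha\beta))$ rounds finds $\bar{\mathbf z},\bar{\mathbf w}$ such that, with probability at least $\frac9{10}$,

$$\|\bar{\mathbf w}-\mathbf M\bar{\mathbf z}\|_\infty\le4\beta,\qquad\operatorname{gap}(\bar{\mathbf z},\bar{\mathbf w})\le160\,\alpha^2\beta N .$$

If $\alpha=1$, the method is deterministic and always succeeds, and its output can be made $O(\beta^{-1}\log(2N/\beta))$-symmetric.

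**Proof.** Let $R$ be the least integer with $N^2e^{-\alpha\beta R}\le\alpha\beta/20$. Each node $g$ gathers the data in $B_{R+1}(g)$. It deterministically selects a vector $\mathbf z^g$, supported there, such that $\|\mathbf z^g\|_\infty\le1$ and

$$w_v^g:=(\mathbf M\mathbf z^g)_v\in\partial f_v(z_v^g)\quad\text{for all }v\in B_R(g).$$

Truncating the bounded Kuhn-Tucker pair shows that such a vector exists.

Each $g$ also draws an independent positive stable variable $Z_g$, with $\mathbb E\,e^{-sZ_g}=e^{-s^\alpha}$ (Feller 1971, Section XIII.6). For $\alpha=1$, this means $Z_g=1$. Let $k_v(g)=e^{-\beta d(v,g)}$ if $d(v,g)\le R$, and $k_v(g)=0$ otherwise. Define

$$\theta_v(g)=\frac{Z_gk_v(g)}{\sum_{g'}Z_{g'}k_v(g')},\qquad\omega_v(g)=\frac{k_v(g)^\alpha}{\sum_{g'}k_v(g')^\alpha},$$

and output $\bar z_v=\sum_g\theta_v(g)z_v^g$ and $\bar w_v=\sum_g\theta_v(g)w_v^g$.

We use two identities familiar from Poisson-Dirichlet theory (Pitman and Yor 1997):

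$$\mathbb E\,\theta_v(g)=\omega_v(g),\qquad\mathbb E\,\theta_v(g)\theta_v(g')=\alpha\,\omega_v(g)\omega_v(g')\quad(g\ne g').\tag{5}$$

To check them, put $a_g=k_v(g)^\alpha$ and $a=\sum_ga_g$. Apply $Y^{-1}=\int_0^\infty e^{-sY}ds$ and $Y^{-2}=\int_0^\infty se^{-sY}ds$ to the denominator of $\theta_v$. By independence, the two expectations are

$$\int_0^\infty\alpha a_gs^{\alpha-1}e^{-as^\alpha}ds=\frac{a_g}a,\qquad\int_0^\infty\alpha^2a_ga_{g'}s^{2\alpha-1}e^{-as^\alpha}ds=\frac{\alpha a_ga_{g'}}{a^2}.$$

Let $u,v$ be adjacent, labeled so that $\theta_u$ has the larger denominator. Then $\theta_v(g)\ge e^{-\beta}\theta_u(g)$ unless $d(u,g)=R$. Hence

$$\|\theta_u-\theta_v\|_1\le2\beta+2\tau_u,\qquad\text{where }\ \tau_u=\sum_{d(u,g)=R}\theta_u(g).$$

By (5), $\mathbb E\,\tau_u\le Ne^{-\alpha\beta R}$. By Markov's inequality, all $\tau_u\le\beta$ with probability at least $\frac{19}{20}$. In that event,

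$$|\bar w_v-(\mathbf M\bar{\mathbf z})_v|=\Big|\sum_uM_{vu}\sum_g\big(\theta_v(g)-\theta_u(g)\big)z_u^g\Big|\le4\beta .$$

The same comparison, applied to $\omega$, gives $\|\omega_u-\omega_v\|_1\le4\alpha\beta$ for adjacent $u,v$.

Whenever $\theta_v(g)>0$, we have $f_v(z_v^g)+f_v^*(w_v^g)=z_v^gw_v^g$. By convexity,

$$\operatorname{gap}(\bar{\mathbf z},\bar{\mathbf w})\le\frac12\sum_{g,g'}\sum_v\theta_v(g)\theta_v(g')(z_v^g-z_v^{g'})(w_v^g-w_v^{g'}).\tag{6}$$

Fix $g,g'$, and put $\boldsymbol\Delta=\mathbf z^g-\mathbf z^{g'}$ and $\psi_v=\omega_v(g)\omega_v(g')$. Skew-symmetry gives

$$\sum_v\psi_v\Delta_v(\mathbf M\boldsymbol\Delta)_v=\frac12\sum_{u,v}M_{vu}(\psi_v-\psi_u)\Delta_u\Delta_v\le2\sum_{u,v}|M_{vu}||\psi_v-\psi_u| .$$

For adjacent $u,v$, the sum of $|\psi_v-\psi_u|$ over all $g,g'$ is at most $2\|\omega_u-\omega_v\|_1\le8\alpha\beta$. The terms of (6) with $g=g'$ vanish. So, by (5), the expected gap is at most $\frac\alpha2\cdot16\alpha\beta N=8\alpha^2\beta N$. The gap therefore exceeds $160\alpha^2\beta N$ with probability at most $\frac1{20}$.

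When $\alpha=1$, nothing is random and $\theta=\omega$. Only the selection of $\mathbf z^g$ can break symmetry. To avoid this, let $g$ apply a fixed selection rule to every numbering of $B_{R+1}(g)$, and divide its weight equally among the resulting vectors. The distances $\|\theta_u-\theta_v\|_1$ are unchanged, and the estimates above hold with $g$ ranging over pairs consisting of a node and a numbering. ■

**Lemma 5.** Let $\Lambda\ge1$ be known to all nodes of a program in $\mathcal P(N)$, and suppose

$$\|\bar{\mathbf w}-\mathbf M\bar{\mathbf z}\|_\infty\le\varepsilon,\qquad\operatorname{gap}(\bar{\mathbf z},\bar{\mathbf w})\le\varepsilon^2\Lambda^2 .$$

Then a $5\varepsilon$-optimal pair can be computed in $O(\Lambda\log2\Lambda)$ further rounds, by a deterministic rule whose output does not depend on identifiers.

**Proof.** Let

$$H(t)=\max\{-\varepsilon,\min\{\varepsilon,t/\Lambda\}\}+t/\Lambda^2 .$$

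For a set $S$ of nodes, let $\mathbf y^S$ be the vector supported on $S$ that solves

$$\bar w_u+(\mathbf M\mathbf y)_u-H(y_u)\in\partial f_u(\bar z_u+y_u),\qquad u\in S.\tag{7}$$

It exists and is unique, since a maximal monotone operator that is strongly monotone has exactly one zero (Minty 1962).

Let $t_u$ be the left side of (7). The subgradient and Fenchel inequalities give

$$t_uy_u\ge f_u(\bar z_u+y_u)-f_u(\bar z_u)\ge\bar w_uy_u-\big[f_u(\bar z_u)+f_u^*(\bar w_u)-\bar z_u\bar w_u\big].$$

Summing over $S$ and using skew-symmetry, $\sum_uy_uH(y_u)\le\varepsilon^2\Lambda^2$. Call $u$ *saturated* if $|y_u|>\varepsilon\Lambda$. It follows that, for every $S$,

$$\|\mathbf y^S\|_2\le\varepsilon\Lambda^2,\qquad|H(y_u^S)|\le2\varepsilon,\qquad\mathbf y^S\text{ has at most }\Lambda\text{ saturated nodes}.\tag{8}$$

Fix a node $v$ and an even integer $r\ge2$. Let $\mathbf y$ be the solution on the whole graph, $\mathbf y'$ the solution on $B_r(v)$, and $\boldsymbol\Delta=\mathbf y-\mathbf y'$. The quantity

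$$D_\ell=\sum_{u\in B_\ell(v)}\Delta_u\big(H(y_u)-H(y_u')\big)$$

is nondecreasing in $\ell$. For $1\le\ell<r$, monotonicity of the $\partial f_u$ and skew-symmetry give

$$D_\ell\le\sum_{u\in B_\ell(v)}\Delta_u(\mathbf M\boldsymbol\Delta)_u\le\frac12\sum_{d(u,v)\in\{\ell,\ell+1\}}\Delta_u^2 ,$$

because only edges leaving $B_\ell(v)$ contribute.

Suppose that layers $\ell$ and $\ell+1$ contain no node saturated in $\mathbf y$ or $\mathbf y'$. Then the right side is at most $\frac\Lambda2(D_{\ell+1}-D_{\ell-1})$, and so

$$D_{\ell+1}\ge(1+2/\Lambda)D_{\ell-1}.$$

By (8), this holds for all but at most $2\Lambda$ of the values $\ell=3,5,\dots,r-1$. Moreover, $D_r\le(2/\Lambda)\|\boldsymbol\Delta\|_2^2\le8\varepsilon^2\Lambda^3$. For $u\in B_1(v)$, we conclude that

$$\Delta_u^2\le\Lambda^2D_2\le8\varepsilon^2\Lambda^5(1+2/\Lambda)^{-(r/2-1-2\Lambda)} .$$

This is at most $\varepsilon^2$ for a suitable $r=O(\Lambda\log2\Lambda)$.

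Each node $v$ now outputs $z_v=\bar z_v+y_v^{B_r(v)}$. The subgradient $t_v\in\partial f_v(z_v)$ supplied by (7) on $B_r(v)$ satisfies

$$(\mathbf M\mathbf z)_v-t_v=(\mathbf M\bar{\mathbf z}-\bar{\mathbf w})_v+\sum_uM_{vu}\big(y_u^{B_r(u)}-y_u^{B_r(v)}\big)+H\big(y_v^{B_r(v)}\big).$$

The three terms have magnitudes at most $\varepsilon$, $2\varepsilon$, and $2\varepsilon$. ■

**Theorem 4.** Let $0<\varepsilon\le1$ and $N\ge1/\varepsilon$.

(i) A distributed method with $O(N^{1/4}\varepsilon^{-3/4}\log2N)$ rounds returns an $\varepsilon$-optimal pair with probability at least $\frac9{10}$ on every program in $\mathcal P(N)$.

(ii) A deterministic distributed method with $R=O(N^{1/3}\varepsilon^{-2/3}\log2N)$ rounds returns an $R$-symmetric $\varepsilon$-optimal pair on every program in $\mathcal P(N)$.

**Proof.** After replacing $\varepsilon$ by $\varepsilon/5$ and $N$ by $5N$, it suffices to find $5\varepsilon$-optimal pairs. Apply Lemma 4 and then Lemma 5. For (i), take

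$$\alpha=(\varepsilon N)^{-1/4},\qquad\beta=\varepsilon/4,\qquad\Lambda=\sqrt{40}\,(\varepsilon N)^{1/4}/\varepsilon .$$

For (ii), take

$$\alpha=1,\qquad\beta=(\varepsilon/4)(\varepsilon N)^{-1/3},\qquad\Lambda=\sqrt{40}\,(\varepsilon N)^{1/3}/\varepsilon .$$

In both cases $4\beta\le\varepsilon$ and $160\alpha^2\beta N=\varepsilon^2\Lambda^2$. Also $1/(\alpha\beta)=O(\Lambda)$ and $\Lambda=O(N)$. The total number of rounds is thus $O(\Lambda\log2N)$. ■

Lemma 4 also locates the difficulty. For a linear program in $\mathcal P(N)$, the choice $\alpha=1$, $\beta=\varepsilon/4$ gives primal and dual feasibility to within $\varepsilon$ at every node, and an average gap of $O(\varepsilon)$, in $O(\varepsilon^{-1}\log(2N/\varepsilon))$ rounds. The polynomial cost arises only when complementary slackness must also hold at every variable.

Two matters remain open. Unlike the method of Theorem 1, those of Theorem 4 gather whole neighborhoods and use unrestricted local computation, and we do not know whether their round counts can be attained with a few numbers per message. Also, the counts in Theorem 1 assume exact arithmetic, its constants have not been tuned, and the method has not been tested numerically.
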